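# An Optimal Divergence for Fitted Distributional Evaluation, and a Curse of Dimensionality That No Loss Avoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted distributional evaluation (FDE) estimates return distributions from offline data by repeatedly minimizing a divergence over a model. Many divergences are known to be valid, but the best attainable accuracy has not been identified. We determine it for returns in $[0,1]^d$ and models with Wasserstein entropy $\epsilon^{-\alpha}$. One explicit divergence, a sum of smoothed categorical cross-entropies, attains the $\mathbb W_1$ rate $N^{-1/\max\{2+\alpha,(d+1)\alpha\}}$ up to logarithms. No divergence does better. Neither does any algorithm that accesses the model by minimizing arbitrary, adaptively chosen objectives, unless it solves exponentially many such problems. Since the information-theoretic rate is $N^{-1/(2+\alpha)}$, the dependence on $d$ is a cost of learning by optimization. We obtain the full trade-off between sample size and number of minimizations, and extend the optimal exponent to other Wasserstein orders.

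## 1 Introduction

Distributional reinforcement learning [2] studies the law of the return and not only its mean. In distributional off-policy evaluation (OPE), this law must be learned from transitions generated by another policy. The Bellman operator contracts in Wasserstein distance, but that distance has biased sample gradients [3]. Fitted methods therefore train with a different loss.

Hong, Wang, Qi and Wong [12] organized these methods under the name FDE. They showed that functional Bregman divergences are valid losses and derived rates for many of them, extending the likelihood method of [22]. For bounded $d$-dimensional returns and $\mathbb W_1$ entropy $\epsilon^{-\alpha}$, their energy distance method converges at rate $N^{-1/(4(d+1)+\alpha)}$. They left open how to select among divergences, how to reuse data, and how to drop Bellman completeness. Subsequent work treats quantile process regression for scalar returns [14], and kernel embeddings [17] and sliced divergences [8] for vector returns. Minimax rates for distributional regression over smoothness classes are given in [15, 19].

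None of these results says how well the best divergence can do. Lower bounds for empirical risk minimization concern a given loss, such as least squares or likelihood [5, 16], and leave open that another loss succeeds. Lower bounds against optimization oracles are known in online learning [1, 10]. We know of none that determines a nonparametric estimation rate.

Our contributions are as follows. (1) *An optimal divergence:* We construct a functional Bregman divergence that does not depend on the sample size or the model. We bound the error of the resulting FDE without densities, data splitting or completeness (Theorem 3.1). (2) *A matching lower bound for every objective:* The rate cannot be improved by any algorithm making subexponentially many minimizations over the model (Theorem 3.2). This is our main result. (3) *The full trade-off:* In $\mathbb W_1$, improving on FDE requires essentially as many minimizations as listing a net of the whole model (Corollary 3.5).

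## 2 Fitted evaluation as optimization over a model

Consider a Markov decision process with discount $\gamma\in(0,1)$, target policy $\pi$, and rewards in $[0,1-\gamma]^d$. Returns lie in $[0,1]^d$, which we equip with the supremum norm. Let $\mathcal P$ be the set of laws on this cube, and write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. The data are $N$ independent transitions $(x_i,r_i,s_i')$ with $x_i\sim\rho$.

For $\Upsilon\in\mathcal P^{\mathcal X}$, the backup $\Psi(r,s',\Upsilon)$ is the law of $r+\gamma Z$, where $A'\sim\pi(\cdot|s')$ and $Z\sim\Upsilon(s',A')$. The Bellman operator is $\mathcal T^\pi\Upsilon(x)=\mathbb E\{\Psi(R,S',\Upsilon)\mid x\}$. Its fixed point $\Upsilon_\pi$ is the estimand.

Let $d_\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\rho(P^\pi)^h$, where $P^\pi$ is the state-action transition kernel. For $p\in[1,\infty)$ and $q\in[1,\infty]$, define
$$
\overline{\mathbb W}_{p,\nu}(\Upsilon,\Upsilon')=\big[\mathbb E_{x\sim\nu}\mathbb W_p^{2p}\{\Upsilon(x),\Upsilon'(x)\}\big]^{\frac1{2p}},\qquad
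\mathbb W_{q,\infty}(\Upsilon,\Upsilon')=\sup_x\mathbb W_q\{\Upsilon(x),\Upsilon'(x)\}.
$$
As in [12, 22], error is measured by $\overline{\mathbb W}_{p,d_\pi}$.

### 2.1 The FDE algorithm and its assumptions

Given a model $\mathcal M\subseteq\mathcal P^{\mathcal X}$, a discrepancy $\mathfrak d$ and $\Upsilon_0\in\mathcal M$, FDE computes
$$
\Upsilon_t\in\arg\min_{\Upsilon\in\mathcal M}\frac1N\sum_{i=1}^N\mathfrak d\{\Upsilon(x_i),\Psi(r_i,s_i',\Upsilon_{t-1})\},\qquad t=1,\dots,T. \tag{1}
$$
Every iteration uses the whole sample. Minimization to within $1/N$ suffices for our upper bound.

**Assumption 2.1** (Entropy). For some $A\ge1$ and $\alpha>0$, the covering numbers of $\mathcal M$, with centers in $\mathcal M$, satisfy $\log\mathcal N(\mathcal M,\mathbb W_{q,\infty},\epsilon)\le A\epsilon^{-\alpha}$ for all $\epsilon\in(0,1]$.

**Assumption 2.2** (Coverage). For some $C_{\rm cov}\ge1$ and all $\Upsilon,\Upsilon'\in\mathcal M$,
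$$\overline{\mathbb W}_{p,d_\pi}^{2p}(\Upsilon,\mathcal T^\pi\Upsilon')\le C_{\rm cov}\,\overline{\mathbb W}_{p,\rho}^{2p}(\Upsilon,\mathcal T^\pi\Upsilon').$$

The case $p=q=1$ is the one used for the energy distance in [12, Corollary B.3]. The case $q=\infty$ covers particle and generator models whose underlying maps have uniform entropy $A\epsilon^{-\alpha}$.

The model is *complete* if $\mathcal T^\pi\mathcal M\subseteq\mathcal M$. Departures from completeness are measured by the inherent Bellman error [18],
$$\eta=\sup_{\Upsilon'\in\mathcal M}\inf_{\Upsilon\in\mathcal M}\overline{\mathbb W}_{1,\rho}(\Upsilon,\mathcal T^\pi\Upsilon').$$

### 2.2 Oracle algorithms

We ask:

*What is the best rate that any choice of objective can deliver?*

To answer this for all objectives at once, we use an optimization oracle in the spirit of [10].

**Definition 2.3** (Oracle algorithm). An oracle algorithm with $K$ calls is given the data, $\mathcal X$, $\pi$, $\rho$, $\gamma$ and the constants above. It may randomize and has unlimited computation. Its only access to $\mathcal M$ is to submit, at most $K$ times, an arbitrary function $F:\mathcal P^{\mathcal X}\to(-\infty,\infty]$ and receive a minimizer of $F$ over $\mathcal M$ (to within $1/N$ if the minimum is not attained). It may output any element of $\mathcal P^{\mathcal X}$.

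FDE is such an algorithm for every $\mathfrak d$, Bregman or not. This remains true when $\mathfrak d$ depends on $N$, the state, the data or earlier iterates. Fitted likelihood [22], fitted quantile regression [14] and Bellman residual minimization [11] are also included. So are adversarial objectives with a prescribed critic class and ensembles of fitted models.

Let $\mathfrak R(N,K)$ be the infimum, over oracle algorithms with $K$ calls, of the worst-case value of $\mathbb E\,\overline{\mathbb W}_{p,d_\pi}(\hat\Upsilon,\Upsilon_\pi)$. The worst case is over all problems with a complete model satisfying Assumptions 2.1 and 2.2.

### 2.3 A multiscale categorical divergence

Let $G_j=\{0,2^{-j},\dots,1\}^d$ and $k_j=|G_j|$. The categorical projection [2] of $\mu\in\mathcal P$ is
$$\Pi_j\mu(u)=\int\prod_{i=1}^d(1-2^j|z_i-u_i|)_+\,d\mu(z),\qquad u\in G_j.$$
We smooth it with the stochastic matrix
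$$
M_j(u,v)=\frac23\mathbf 1\{u=v\}+\frac16\,\frac{e^{-2^j\|u-v\|_1}}{\sum_{v'\in G_j}e^{-2^j\|u-v'\|_1}}+\frac1{6k_j}.
$$
Put $[\mu]_j=(\Pi_j\mu)M_j$ and define
$$
\mathfrak d_p(\mu,\psi)=\sum_{j\ge0}w_j\,\mathrm{KL}\big([\psi]_j\,\big\|\,[\mu]_j\big),\qquad w_j=(j+1)^2\,4^{-pj}. \tag{2}
$$
This is the functional Bregman divergence of a weighted sum of negative entropies, and it is finite for all pairs of laws. Multiscale entropies appear in online algorithms [7], and smoothed histogram losses appear in regression [13].

## 3 Theoretical results

The rates are governed by
$$
\beta=\max\Big\{p(2+\alpha),\ \ 2p\alpha,\ \ \Big(1+\frac dq\Big)\alpha\Big\}.
$$
Proofs are in Appendix A.

### 3.1 Convergence of FDE

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold. Let $N\ge3$, $\delta\in(0,1)$, $\zeta=\gamma^{1-1/(2p)}$ and $\kappa=\min\{\frac1p,\frac{d+2p}{2p(d+1)}\}$. With probability at least $1-\delta$, FDE with $\mathfrak d=\mathfrak d_p$ satisfies, for all $T$,
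$$
\overline{\mathbb W}_{p,d_\pi}(\Upsilon_T,\Upsilon_\pi)\le\frac{C\,C_{\rm cov}^{1/(2p)}}{1-\zeta}\,\log^5\!\Big(\frac N\delta\Big)\big(N^{-1/\beta}+\eta^\kappa\big)+\zeta^T,
$$
where $C$ depends only on $d,p,q,\alpha,A$.

The algorithm needs no knowledge of $\alpha$, $q$ or $\eta$. Including initialization, $K_0=1+\lceil\log N/(1-\zeta)\rceil$ calls make the last term at most $1/N$.

### 3.2 A lower bound for every objective

**Theorem 3.2.** Suppose $p=1$ or $q=1$. There is $c>0$, depending only on $d,p,q,\alpha,\gamma$, such that for all $N\ge150$ and $K\ge1$,
$$
\mathfrak R(N,K)\ge c\,\max\left\{N^{-\frac1{p(2+\alpha)}},\ \min\Big\{(N\log N)^{-1/\beta},\ \frac{(\log 2K)^{-1/\alpha}}{\sqrt{\log N}}\Big\}\right\}.
$$
In particular, $\mathfrak R(N,K)$ has order $N^{-1/\beta}$, up to powers of $\log N$, throughout the range $K_0\le K\le\exp(N^{\alpha/\beta})$. FDE with $\mathfrak d_p$ attains this order.

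The hard problems use finite models, exact minimization and $C_{\rm cov}=1$. They do not rely on unfavorable tie-breaking.

The dimension enters as follows. Take a law with about $\sigma^{-d}$ atoms at spacing $\sigma$. One observation reveals the position of one atom. A wrong forecast can match that observation by moving mass $\sigma^d$ a distance $\sigma$, which costs only $\sigma^{1+d/q}$ in $\mathbb W_q$. Once this is below about $N^{-1/\alpha}$, Assumption 2.1 lets the model contain all such modifications at all $N$ sample points. Given the data, the modified wrong forecasts have the same distribution as the truth, so no objective can favor the truth over them.

**Remark 3.3.** For $d=p=q=1$ and $\alpha>2$, the hard problems have two-point rewards, for which $\mathbb W_1$ is the difference of means. The theorem therefore also applies to ordinary regression and to $Q$-function estimation. The suboptimal rate $N^{-1/(2\alpha)}$ that Birgé and Massart [5] found for minimum contrast estimators is shared by all oracle algorithms with at most $\exp(\sqrt N)$ calls.

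### 3.3 The trade-off between samples and minimizations

The following benchmark applies the classical testing construction [4, 23] at each Bellman step. We include it to establish the gap and claim no novelty for the method.

**Proposition 3.4.** For $\epsilon\in[N^{-1/(2+\alpha)},1]$ and $K\ge1+\exp(2^\alpha A\epsilon^{-\alpha})$, we have $\mathfrak R(N,K)\le C\epsilon^{1/p}$, with $C$ independent of $N$, $K$ and $\epsilon$.

Combining this with the two theorems gives the whole curve in $\mathbb W_1$.

**Corollary 3.5.** Let $p=1$, $q\in[1,\infty]$ and $K\ge K_0$. Up to powers of $\log N$,
$$
\mathfrak R(N,K)\asymp\max\Big\{N^{-\frac1{2+\alpha}},\ \min\big\{N^{-1/\beta},\ (\log K)^{-1/\alpha}\big\}\Big\}.
$$

Thus an accuracy $\epsilon$ polynomially better than that of FDE requires $\log K\gtrsim\epsilon^{-\alpha}$ up to logarithms, which is the cost of listing an $\epsilon$-net. Moreover, FDE with $\mathfrak d_1$ has the optimal exponent among all estimators exactly when $\alpha\le2$ and $d\alpha\le2q$. This includes particle and generator models with $\alpha\le2$ in every dimension.

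**Table 1.** Rates for $p=q=1$ under completeness, up to logarithms.

| Method | Calls | Rate | $d=10,\ \alpha=1$ |
|---|---|---|---|
| Energy FDE [12], $\alpha<2$ | $O(\log N)$ | $N^{-1/(4(d+1)+\alpha)}$ | $N^{-1/45}$ |
| FDE with $\mathfrak d_1$ | $O(\log N)$ | $N^{-1/\max\{2+\alpha,(d+1)\alpha\}}$ | $N^{-1/11}$ |
| Best oracle algorithm | $\exp(N^{\alpha/\beta})$ | same as the row above | $N^{-1/11}$ |
| Best estimator | unlimited | $N^{-1/(2+\alpha)}$ | $N^{-1/3}$ |

## 4 Discussion

In terms of worst-case exponents, the choice of divergence in FDE is now settled for $\min\{p,q\}=1$. The divergence (2) is optimal, and more elaborate objectives cannot improve on it. Further gains must come from the model, for example by controlling its entropy in a higher-order Wasserstein distance.

Several limitations remain. The lower bound is a worst case over models and concerns algorithms that see the model only through optimization. A sieve or penalty built from a known parametrization can evade it. When both $p$ and $q$ exceed one, Theorem 3.1 holds but we have not shown it to be sharp. We assume bounded returns, and we make no optimality claim for the logarithms, the exponent $\kappa$, or the dependence on $\gamma$ and $C_{\rm cov}$.

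## Appendix A: Technical proofs

Constants $C$ and $c$ may change from line to line. In A.1 and A.2 they depend only on $d,p,q,\alpha,A$.

### A.1 Properties of the divergence

**Lemma A.1.** For all $\mu,\nu\in\mathcal P$, we have $\mathbb W_p^{2p}(\mu,\nu)\le C\,\mathfrak d_p(\mu,\nu)$.

*Proof.* We adapt the dyadic coupling of [9, 21]. Let $t_j=\frac12\|\Pi_j\mu-\Pi_j\nu\|_1$. Multilinear interpolation gives $\Pi_j\Pi_{j+1}=\Pi_j$. Random rounding from $G_{j+1}$ to $G_j$ moves a point by at most $2^{-j-1}$.

Fix $J$ and pair off the common mass of $\Pi_J\mu$ and $\Pi_J\nu$. Round the two remainders to $G_{J-1}$, pair off their common mass, and continue. After level $j$, the remainders are the positive and negative parts of $\Pi_j\mu-\Pi_j\nu$.

The mass paired at level $j<J$ is therefore at most $t_{j+1}$, and it joins original points at distance at most $2^{1-j}$. The final mass $t_0$ is paired at distance at most one. Letting $J\to\infty$,
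$$\mathbb W_p^p(\mu,\nu)\le4^p\sum_{j\ge0}2^{-pj}t_j.$$

Since $M_j=\frac23I+\frac13Q$ with $Q$ stochastic, $\|yM_j\|_1\ge\frac13\|y\|_1$ for every $y$. Pinsker's inequality then gives $t_j^2\le\frac92\mathrm{KL}([\nu]_j\|[\mu]_j)$. Apply Cauchy–Schwarz, using $\sum_j(j+1)^{-2}<\infty$. ∎

**Lemma A.2.** Let $a=[\mu]_j$, $b=[\nu]_j$, $B_j=\log(6k_j)$ and $U_j=2^{(1+d/q)j}$. Then:

1. $\|a-b\|_1\le C2^j\,\mathbb W_1(\mu,\nu)$;
2. $\|\log(a/b)\|_\infty\le\min\{B_j,\ C(j+1)U_j\,\mathbb W_q(\mu,\nu)\}$;
3. $\sum_v a_v\log^2(a_v/b_v)\le C(j+1)^2\,\mathrm{KL}(a\|b)$;
4. $\mathrm{KL}(a\|b)\le\min\{6k_j\|a-b\|_1^2,\ B_j\|a-b\|_1\}$.

*Proof.* All entries of $a$ and $b$ lie in $[1/(6k_j),1]$, so the log-ratios are bounded by $B_j\le C(j+1)$. Part 4 follows from $\mathrm{KL}\le\chi^2$ and $\mathrm{KL}(a\|b)\le\sum_v(a_v-b_v)\log(a_v/b_v)$.

The inequality $y\coth y\le1+y$, applied at $y=\frac12|\log(a_v/b_v)|$, gives
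$$|\log(a_v/b_v)|\le(2+B_j)\,\frac{|a_v-b_v|}{a_v+b_v}. \tag{3}$$
Hence $a_v\log^2(a_v/b_v)\le2(2+B_j)^2(\sqrt{a_v}-\sqrt{b_v})^2$. Part 3 follows because $\sum_v(\sqrt{a_v}-\sqrt{b_v})^2\le\mathrm{KL}(a\|b)$.

Next let $f_v(z)=[\delta_z]_j(v)$. Up to constants depending on $d$, $M_j(u,v)$ is comparable to $e^{-2^j\|u-v\|_1}+1/k_j$. On each grid cell, $f_v$ is therefore a multilinear interpolation of comparable positive numbers. It follows that $\log f_v$ is $C2^j$-Lipschitz. For any coupling $(Z,Z')$ of $\mu$ and $\nu$,
$$|a_v-b_v|\le C2^j\,\mathbb E\big[\{f_v(Z)+f_v(Z')\}\,\|Z-Z'\|\big].$$
Summing over $v$ proves part 1.

For a $\mathbb W_q$-optimal coupling, Hölder's inequality and $f_v\le1$ give
$$|a_v-b_v|\le C2^j(a_v+b_v)^{1-1/q}\,\mathbb W_q(\mu,\nu).$$
This includes $q=\infty$. Divide by $a_v+b_v\ge1/(3k_j)$ and use (3) to obtain part 2. ∎

### A.2 Proof of Theorem 3.1

#### A.2.1 Outline of proof

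At level $j$, the excess loss is roughly $U_j$-Lipschitz in the model. We bound each level uniformly over both the candidate and the previous iterate, which permits data reuse. We then sum over levels and propagate the error through the iterations. Write $P$ for expectation over one transition, $P_N$ for the sample average, and $\ell=\log(N/\delta)$.

#### A.2.2 A uniform deviation bound

The next lemma is a standard chaining argument based on the Bernstein and Hoeffding inequalities [6].

**Lemma A.3.** Let $B,L\ge1$. Suppose every $g\in\mathcal G$ satisfies $\|g\|_\infty\le B$ and $Pg^2\le B\,Pg$. Suppose also that $\log\mathcal N(\mathcal G,\|\cdot\|_\infty,u)\le(L/u)^\alpha$ for $u\in(0,1]$. Put $y=L^\alpha/N$ and $\theta=\min\{\frac2{2+\alpha},\frac1\alpha\}$. With probability at least $1-\delta$, for all $g\in\mathcal G$,
$$|P_Ng-Pg|\le\tfrac12Pg+CB\ell^2\min\{1,y^\theta\}.$$

*Proof.* The case $y>1$ is trivial. Otherwise set $u_0=y^{1/(2+\alpha)}$ and $u_m=2^{-m}u_0$. Let $M\le C\log N$ be the first index with $u_M\le y^{1/\alpha}$. Let $g_m$ be a nearest point to $g$ in a minimal $u_m$-net, whose log-cardinality is at most $Nyu_m^{-\alpha}$. Note that $yu_0^{-\alpha}=u_0^2$.

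Apply Bernstein's inequality on the coarsest net and Hoeffding's inequality to the links. With probability at least $1-\delta$, simultaneously for all $g$ and $1\le m\le M$,
$$
|(P_N-P)g_0|\le C\Big(u_0\sqrt{\ell Pg_0^2}+B\ell u_0^2\Big),\qquad
|(P_N-P)(g_m-g_{m-1})|\le Cu_m\sqrt{\ell yu_m^{-\alpha}}.
$$
Since $Pg_0^2\le2BPg+2u_0^2$, the first bound is at most $\frac12Pg+CB\ell u_0^2$. The second is geometric in $m$, so it is bounded by its values at $m=0$ and $m=M$. These are at most $C\sqrt\ell\,(u_0^2+y^{1/\alpha})$. The remainder $g-g_M$ contributes at most $2y^{1/\alpha}$. Summing proves the claim. ∎

#### A.2.3 Convergence in a single step

For $\Upsilon,\Upsilon'\in\mathcal M$, put
$$a=[\mathcal T^\pi\Upsilon'(x)]_j,\qquad b=[\Upsilon(x)]_j,\qquad\psi=[\Psi(r,s',\Upsilon')]_j,\qquad g_j(x,r,s')=\langle\psi,\log(a/b)\rangle.$$
Because $\mathbb E(\psi\mid x)=a$, we have $Pg_j=\mathbb E_\rho\mathrm{KL}(a\|b)$. Jensen's inequality and Lemma A.2(3) give $Pg_j^2\le C(j+1)^2Pg_j$. Also $|g_j|\le B_j$.

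Now move both $\Upsilon$ and $\Upsilon'$ by at most $\epsilon$ in $\mathbb W_{q,\infty}$, and mark the new quantities with tildes. By coupling, the backup and the Bellman image each move by at most $\gamma\epsilon$ in $\mathbb W_q$. Since
$$g_j-\tilde g_j=\langle\psi-\tilde\psi,\log(\tilde a/\tilde b)\rangle+\langle\psi,\log(a/\tilde a)-\log(b/\tilde b)\rangle,$$
Lemma A.2 gives $\|g_j-\tilde g_j\|_\infty\le C(j+1)U_j\epsilon$.

Apply Lemma A.3 with $B=C(j+1)^2$, $L=C(j+1)U_j$ and failure probability $\delta2^{-j-1}$. Using $\alpha\theta\le1$, we obtain with probability at least $1-\delta$, for all $j$, $\Upsilon$ and $\Upsilon'$,
$$|P_Ng_j-Pg_j|\le\tfrac12Pg_j+e_j,\qquad e_j=C(j+1)^5\ell^2\min\{1,(U_j^\alpha/N)^\theta\}.$$

Let $J=\log_2N/\{(1+d/q)\alpha\}$. For $0\le j\le J$, the quantity $4^{-pj}(U_j^\alpha/N)^\theta$ is geometric in $j$, with endpoint values $N^{-\theta}$ and $4^{-pJ}$. For $j>J$, bound the minimum by one. Therefore
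$$E:=\sum_jw_je_j\le C\ell^{10}\big(N^{-\theta}+4^{-pJ}\big)\le C\ell^{10}N^{-2p/\beta}. \tag{4}$$

Take $\Upsilon'=\Upsilon_{t-1}$ and define
$$D(\Upsilon)=\sum_jw_jPg_j=\mathbb E_\rho\,\mathfrak d_p\{\Upsilon(x),\mathcal T^\pi\Upsilon_{t-1}(x)\}.$$
The objective in (1) equals $\sum_jw_jP_Ng_j$ plus a term free of $\Upsilon$. Hence, for every $\Upsilon^\circ\in\mathcal M$,
$$D(\Upsilon_t)\le3D(\Upsilon^\circ)+4E+2/N. \tag{5}$$

Choose $\Upsilon^\circ$ with $\overline{\mathbb W}_{1,\rho}(\Upsilon^\circ,\mathcal T^\pi\Upsilon_{t-1})\le\bar\eta:=\min\{1,\eta+1/N\}$. Parts 1 and 4 of Lemma A.2 give
$$
D(\Upsilon^\circ)\le C\sum_j(j+1)^34^{-pj}\min\{2^{(d+2)j}\bar\eta^2,\ 2^j\bar\eta\}\le C\ell^4\Big(\bar\eta^2+\bar\eta^{\frac{d+2p}{d+1}}\Big).
$$
The last step splits the sum at $2^{(d+1)j}=1/\bar\eta$. The final bracket is at most $C(\eta^{2p\kappa}+1/N)$. Combining this with (4), (5) and Lemma A.1, we get for all $t$
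$$\overline{\mathbb W}_{p,\rho}(\Upsilon_t,\mathcal T^\pi\Upsilon_{t-1})\le C\ell^5\big(N^{-1/\beta}+\eta^\kappa\big). \tag{6}$$

#### A.2.4 Convergence through multiple steps

This step follows [12, 22]. Coupling the next state-action pair $X'$ and applying Jensen's inequality gives
$$\mathbb W_p^{2p}\{\mathcal T^\pi\Upsilon(x),\mathcal T^\pi\Upsilon'(x)\}\le\gamma^{2p}\,\mathbb E\big[\mathbb W_p^{2p}\{\Upsilon(X'),\Upsilon'(X')\}\mid x\big].$$
Since $d_\pi P^\pi\le\gamma^{-1}d_\pi$, the operator $\mathcal T^\pi$ is a $\zeta$-contraction in $\overline{\mathbb W}_{p,d_\pi}$. The triangle inequality and Assumption 2.2 yield
$$
\overline{\mathbb W}_{p,d_\pi}(\Upsilon_T,\Upsilon_\pi)\le\frac{C_{\rm cov}^{1/(2p)}}{1-\zeta}\max_{t\le T}\overline{\mathbb W}_{p,\rho}(\Upsilon_t,\mathcal T^\pi\Upsilon_{t-1})+\zeta^T. \tag{7}
$$
Substituting (6) completes the proof. ∎

### A.3 Proof of Theorem 3.2

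#### A.3.1 Outline of proof

We hide the true return distribution among many random clusters of forecasts. Resampling the few coordinates revealed by the data shows that the truth lies in a cluster distributed exactly like the others. By symmetry, $K$ calls are unlikely to touch that cluster. We then apply this argument to two families of reward laws.

All problems below have one action, states $\{1,\dots,S\}\cup\{\dagger\}$, and $\rho$ uniform on $\{1,\dots,S\}$. Every state moves to $\dagger$, which pays zero. Every forecast assigns $\delta_0$ to $\dagger$.

Consequently $\mathcal T^\pi\Upsilon=\Upsilon_\pi$ for every forecast $\Upsilon$, and $\Upsilon_\pi(s)$ is the reward law at $s$. Any model containing $\Upsilon_\pi$ is complete and has $C_{\rm cov}=1$. By Jensen's inequality, every estimator satisfies
$$\overline{\mathbb W}_{p,d_\pi}(\hat\Upsilon,\Upsilon_\pi)\ge\frac{1-\gamma}S\sum_{s=1}^S\mathbb W_p\{\hat\Upsilon(s),\Upsilon_\pi(s)\}. \tag{8}$$

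#### A.3.2 Hiding the truth

Let $\nu_{l,+}$ and $\nu_{l,-}$, for $l=1,\dots,n$, be laws on $[0,1-\gamma]^d$. For $\xi\in\{\pm\}^n$ put $\mu_\xi=\frac1n\sum_l\nu_{l,\xi_l}$.

**Lemma A.4.** Let $N\ge150$. Let $\Xi\subseteq\{\pm\}^n$ have uniform probability at least $1-N^{-4}$. Suppose that positive numbers $\tau,D,\Delta$ satisfy:

- (a) $\mathbb W_q(\mu_\xi,\mu_{\xi'})\le\tau$ whenever $\xi$ and $\xi'$ differ in one entry;
- (b) $\mathbb W_q(\mu_\xi,\mu_{\xi'})\le D$ for all $\xi,\xi'\in\Xi$;
- (c) $\mathbb P\{\mathbb W_p(\mu_\xi,\mu_{\xi'})\ge2\Delta\}\ge1/12$ for independent uniform $\xi,\xi'$;
- (d) $2\log(100K+2)\le D^{-\alpha}$ and $2N\log(N^3n+1)\le(2\tau)^{-\alpha}$.

Then $\mathfrak R(N,K)\ge(1-\gamma)\Delta/50$.

*Proof.* **Stage 1: the random problem.** Set $S=N^3$ and $m=100K$. An array $\omega\in\{\pm\}^{S\times n}$ with rows $\omega_s$ defines the forecast $\Upsilon_\omega(s)=\mu_{\omega_s}$. Call the array *typical* if all its rows lie in $\Xi$.

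The cluster $\mathcal C(\omega)$ consists of the forecasts $\Upsilon_{\omega'}$ such that $\omega'$ is typical and differs from $\omega$ in at most $N$ entries, with at most one difference per row. A cluster has at most $(Sn+1)^N$ elements. By (a), its diameter in $\mathbb W_{q,\infty}$ is at most $2\tau$.

Draw independent uniform arrays $\omega^*,\omega^1,\dots,\omega^m$. The reward law at state $s$ is $\mu_{\omega^*_s}$, so $\Upsilon_\pi=\Upsilon_{\omega^*}$. Fix one forecast $\Upsilon^\circ$ coming from a typical array, and set
$$\mathcal M^-=\{\Upsilon^\circ\}\cup\bigcup_{k=1}^m\mathcal C(\omega^k),\qquad\mathcal M=\mathcal M^-\cup\{\Upsilon_\pi\}.$$
The oracle breaks ties by a fixed ordering of the finite set of all forecasts $\Upsilon_\omega$. The algorithm may know this ordering.

**Stage 2: the entropy condition.** Suppose $\omega^*$ is typical.

- For $\epsilon\ge D$, one ball covers $\mathcal M$, by (b).
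- For $2\tau\le\epsilon<D$, it suffices to take $\Upsilon^\circ$, $\Upsilon_\pi$ and one point from each nonempty cluster. This gives at most $m+2$ centers.
- For smaller $\epsilon$, use $|\mathcal M|\le(m+2)(Sn+1)^N$.

In each case, (d) gives $\log\mathcal N(\mathcal M,\mathbb W_{q,\infty},\epsilon)\le\epsilon^{-\alpha}$. The problem is therefore admissible whenever $\omega^*$ is typical.

**Stage 3: resampling.** Generate observation $i$ by drawing $(s_i,l_i)$ uniformly from $\{1,\dots,S\}\times\{1,\dots,n\}$, and then drawing $r_i\sim\nu_{l_i,\omega^*(s_i,l_i)}$. The data depend on $\omega^*$ only through the entries at the positions $(s_i,l_i)$.

Let $\omega^0$ be $\omega^*$ with these entries replaced by fresh uniform signs. Conditionally on the positions and the data, $\omega^0$ is uniform. Hence $\omega^0,\omega^1,\dots,\omega^m$ are independent and identically distributed, and jointly independent of the data. Put
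$$\mathcal M^+=\mathcal M^-\cup\mathcal C(\omega^0).$$

Let $E_1$ be the event that $\omega^*$ is typical and the $s_i$ are distinct. Then $\mathbb P(E_1^c)\le\frac1N+\frac1{2N}\le\frac1{100}$. On $E_1$ we have $\Upsilon_\pi\in\mathcal C(\omega^0)$, and so
$$\mathcal M^-\subseteq\mathcal M\subseteq\mathcal M^+.$$

**Stage 4: symmetry.** Run the algorithm against the oracle for $\mathcal M^+$, with the same data and random seed. The oracle's answers depend on $\omega^0,\dots,\omega^m$ only through the set $\mathcal M^+$, which is symmetric in them.

Say that index $k$ is *hit* if some answer other than $\Upsilon^\circ$ lies in $\mathcal C(\omega^k)$ and in no cluster with a different index. At most $K$ indices are hit. By exchangeability, index $0$ is hit with probability at most $K/(m+1)\le1/100$.

Let $E_2$ be the event that index $0$ is not hit. On $E_2$, every answer lies in $\mathcal M^-$. If the first minimizer over $\mathcal M^+$ lies in $\mathcal M^-$, it is also the first minimizer over every set between the two. By induction over the calls, the runs against $\mathcal M^+$, $\mathcal M$ and $\mathcal M^-$ coincide on $E_1\cap E_2$.

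**Stage 5: the error.** Let $\hat\Upsilon^-$ be the output of the run against $\mathcal M^-$. It is a function of the data, the seed and $\omega^1,\dots,\omega^m$. Given these, the row $\omega^*_s$ is uniform at every unvisited state $s$.

By (c) and the triangle inequality, every fixed law is at $\mathbb W_p$-distance at least $\Delta$ from $\mu_\xi$ with probability at least $1/24$. Let $V\in[0,1]$ be the fraction of states $s$ with $\mathbb W_p\{\hat\Upsilon^-(s),\Upsilon_\pi(s)\}\ge\Delta$. Then $\mathbb EV\ge(1-N^{-2})/24\ge1/25$.

By (8), the worst-case risk over admissible problems is at least
$$(1-\gamma)\Delta\,\mathbb E\big[V\mathbf 1_{E_1\cap E_2}\big]\ge(1-\gamma)\Delta\Big(\frac1{25}-\frac1{50}\Big).\qquad∎$$

#### A.3.3 A one-parameter family and the information bound

For $y\in[-1,1]$, let $\lambda_y=\frac{1+y}2\nu_++\frac{1-y}2\nu_-$, with $\nu_\pm$ chosen as follows.

- If $q=1$, take the point masses at $0$ and $(1-\gamma)e_1$.
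- If $q>1$, so that $p=1$, take the laws of $(1-\gamma)te_1$, where $t\in[0,1]$ has density $1\pm\frac12\operatorname{sgn}(t-\frac12)$.

In both cases,
$$\mathbb W_q(\lambda_y,\lambda_{y'})\le|y-y'|,\qquad\mathbb W_p(\lambda_y,\lambda_{y'})\ge c|y-y'|^{1/p}. \tag{9}$$
This is immediate in the first case. In the second, the distribution functions of $t$ differ by $\frac12|y-y'|\min(t,1-t)$. Integrating gives the lower bound. The densities are at least $1/2$, so the quantile functions differ by at most $|y-y'|/2$, which gives the upper bound. Data processing from the Bernoulli case also gives $\mathrm{KL}(\lambda_h\|\lambda_{-h})\le3h^2$ for $|h|\le1/4$.

We now apply Assouad's method [20]. Take $S=\lceil N^{\alpha/(2+\alpha)}\rceil$ and $h=S^{-1/\alpha}/4$. Let $\mathcal M$ consist of the forecasts $s\mapsto\lambda_{hv_s}$ for $v\in\{\pm1\}^S$. Its diameter is at most $2h$, and $\log|\mathcal M|\le(2h)^{-\alpha}$, so Assumption 2.1 holds.

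Flipping one $v_s$ changes the law of the data by at most $3Nh^2/S\le3/16$ in KL divergence, hence by at most $1/3$ in total variation. Under the uniform prior on $v$, any estimator therefore errs at state $s$ by at least $ch^{1/p}$ with probability at least $1/3$. By (8),
$$\mathfrak R(N,K)\ge cN^{-1/(p(2+\alpha))}\qquad\text{for every }K. \tag{10}$$

#### A.3.4 Finalization

For a small constant $c_0\in(0,1)$, set
$$\epsilon=c_0\min\big\{(N\log N)^{-1/\beta},\ (\log N)^{-1/2}(\log2K)^{-1/\alpha}\big\}.$$
It remains to show $\mathfrak R(N,K)\ge c\epsilon$. If $\beta=p(2+\alpha)$ or $\epsilon\le1/N$, this follows from (10). Assume $\epsilon>1/N$ and consider the other two values of $\beta$.

*Case $\beta=(1+d/q)\alpha$.* Let $b=\lceil1/\epsilon\rceil$, $n=b^d$ and $\sigma=(1-\gamma)/(2b)$. The grid $\{0,\sigma,\dots,(2b-1)\sigma\}^d$ contains $n$ disjoint pairs of adjacent points. Let $\nu_{l,\pm}$ be the point masses at the two points of pair $l$.

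If $\xi$ and $\xi'$ differ in $H$ entries, then $\mathbb W_u(\mu_\xi,\mu_{\xi'})=\sigma(H/n)^{1/u}$ for each finite $u\ge1$. Indeed, mass $H/n$ must move a distance at least $\sigma$, and moving it within pairs achieves this. Here $q$ is finite, since $\beta>\alpha$. Also $H\ge n/2$ with probability at least $1/2$. So (a)–(c) hold with
$$\Xi=\{\pm\}^n,\qquad\tau=\epsilon^{1+d/q},\qquad D=\epsilon,\qquad\Delta=\sigma/4.$$

*Case $\beta=2p\alpha$.* Let $n=\lceil\epsilon^{-2p}\rceil$ and $\nu_{l,\pm}=\nu_\pm$ from A.3.3. Then $\mu_\xi=\lambda_{\bar\xi}$, where $\bar\xi$ is the average sign. Take
$$\Xi=\big\{\xi:|\bar\xi|\le\sqrt{10\log N/n}\big\}.$$
By Hoeffding's inequality, its complement has probability at most $2N^{-5}\le N^{-4}$.

The variable $Y=\bar\xi-\bar\xi'$ has $\mathbb EY^2=2/n$ and $\mathbb EY^4\le3(2/n)^2$. The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge n^{-1/2})\ge1/12$. By (9), conditions (a)–(c) hold with
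$$\tau=2\epsilon^{2p},\qquad D=7\epsilon\sqrt{\log N},\qquad\Delta=cn^{-1/(2p)}.$$

In both cases, $\tau\le2\epsilon^{\beta/\alpha}$, $D\le7\epsilon\sqrt{\log N}$, $\Delta\ge c\epsilon$ and $\log n\le C\log N$. Hence
$$(2\tau)^{-\alpha}\ge4^{-\alpha}c_0^{-\beta}N\log N,\qquad D^{-\alpha}\ge(7c_0)^{-\alpha}\log2K.$$
Condition (d) follows once $c_0$ is small enough, and Lemma A.4 gives $\mathfrak R(N,K)\ge c\epsilon$.

The last assertion of the theorem follows by combining this with Theorem 3.1 at $\delta=1/N$, since the error never exceeds one. ∎

### A.4 Proof of Proposition 3.4 and Corollary 3.5

Repeatedly minimize the indicator that a forecast lies within $\mathbb W_{q,\infty}$-distance $\epsilon$ of an earlier answer, and stop when the minimum is one. This produces an $\epsilon$-separated $\epsilon$-net $\mathcal M_0\subseteq\mathcal M$. It satisfies
$$\log|\mathcal M_0|\le2^\alpha A\epsilon^{-\alpha}\le CN\epsilon^2,$$
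and it uses $|\mathcal M_0|+1$ calls. No further calls are needed.

Fix a previous iterate $\Upsilon'\in\mathcal M_0$. For $u,v\in\mathcal M_0$, let $D_{uv}(x)=\mathbb W_1\{u(x),v(x)\}$. Let $\phi_x$ be a measurably chosen Kantorovich potential for $u(x)-v(x)$, with its sign reversed for the pair $(v,u)$. Say that $u$ *beats* $v$ if
$$S_{uv}=\frac1N\sum_iD_{uv}(x_i)\int\phi_{x_i}\,d\Big\{\Psi(r_i,s_i',\Upsilon')-\frac{u(x_i)+v(x_i)}2\Big\}\ge0.$$
Write $\|\cdot\|$ and $\|\cdot\|_N$ for the population and empirical $L_2$ norms. Each summand is bounded in absolute value by $D_{uv}(x_i)\le1$, and
$$\mathbb ES_{uv}\ge\tfrac12\|D_{uv}\|^2-\|D_{uv}\|\,\overline{\mathbb W}_{1,\rho}(u,\mathcal T^\pi\Upsilon').$$

Apply Bernstein's inequality with a union bound over $(u,v,\Upsilon')$, noting that $\log N\le CN\epsilon^2$. With probability at least $1-1/N$, for all triples,
$$|S_{uv}-\mathbb ES_{uv}|\le C(\epsilon\|D_{uv}\|+\epsilon^2),\qquad\big|\|D_{uv}\|_N-\|D_{uv}\|\big|\le C\epsilon.$$

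By completeness, some $u_*\in\mathcal M_0$ lies within $\epsilon$ of $\mathcal T^\pi\Upsilon'$. The bounds above show that every $v$ beating $u_*$ has $\|D_{u_*v}\|_N\le C\epsilon$.

Choose the next iterate $\hat u$ to minimize $\max\{\|D_{uv}\|_N:v\text{ beats }u\}$ over $u\in\mathcal M_0$. One of $\hat u$ and $u_*$ beats the other, so $\|D_{\hat uu_*}\|_N\le C\epsilon$. Hence $\overline{\mathbb W}_{1,\rho}(\hat u,\mathcal T^\pi\Upsilon')\le C\epsilon$.

Since $\mathbb W_p^p\le\mathbb W_1$ on the cube, the one-step error in $\overline{\mathbb W}_{p,\rho}$ is at most $C\epsilon^{1/p}$. Iterating $K_0$ times and applying (7) proves Proposition 3.4.

For Corollary 3.5, the lower bound is Theorem 3.2. For the upper bound, take the better of Theorem 3.1 and Proposition 3.4 with $\epsilon=\max\{N^{-1/(2+\alpha)},\,C(\log K)^{-1/\alpha}\}$. If this $\epsilon$ exceeds one, the bound is trivial. ∎
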